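\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\xd}{\widehat{x}^{\,\mathrm{d}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\title{Sharp limits on noise estimation and on the calibration of de-biased LASSO for nearly row-orthogonal measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De-biasing equips LASSO with confidence intervals and $p$-values when there are fewer measurements than unknowns. For rotationally invariant measurement matrices, the scheme of Takahashi and Kabashima generally needs the noise variance as an input. We determine how accurately this input can be supplied. Let $A$ be a $\gamma N\times N$ matrix of this type, with $\gamma<1$ and a bounded, normalized spectrum. Let the signal have at most $\varrho N$ non-zero entries, where $\varrho\le(1-e^{-1})/2$, and put $\kappa=-\ln(1-2\varrho)$. If $\|AA^\top-I\|_F\ll\ln N$, the minimax error in the noise variance, relative to the power of the data, is asymptotic to $\kappa/(\gamma\ln N)$. The lower bound also covers random DCT measurements. The barrier disappears if $\|AA^\top-I\|_F\gg\ln N$. In the critical window, provided all eigenvalues of $AA^\top$ tend to one, the limiting risk is that of estimating a bounded normal mean. For the row-orthogonal ensemble, we then find the optimal worst-case error in the false positive rate of the de-biased LASSO test. It is an explicit multiple of $\kappa/\ln N$ and does not depend on $\gamma$. This last result assumes a noise level of at least $1/N$ and a penalty chosen by the shortest-interval rule from a finite grid, away from interpolation.
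\end{abstract}

\tableofcontents

\section{Introduction}

A sparse signal can be recovered from fewer linear measurements than it has entries. In applications one also wants to know how far each recovered entry can be trusted. Consider the model
\begin{equation}\label{eq:model}
y=Ax_0+\xi,\qquad \xi\sim\cN(0,\sigma^2I_M),\qquad A\in\R^{M\times N},\quad M<N,
\end{equation}
and the LASSO estimator \cite{T96}
\[
\widehat x=\arg\min_x\Big[\tfrac12\|y-Ax\|^2+\lambda\|x\|_1\Big].
\]
De-biasing \cite{ZZ,GBRD,JM} corrects $\widehat x$ by a linear function of the residual, so that the errors become approximately Gaussian. Takahashi and Kabashima \cite{TK} derived the correction and the error variance for rotationally invariant matrices, in the regime where $M$ and the number of non-zero entries are proportional to $N$.

Their variance formula generally contains $\sigma^2$. They note that a consistent estimator is required, and they use a cross-validated one in their experiments with the discrete cosine transform (DCT). How accurate can the scheme be made by a better choice?

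The question is most delicate for the row-orthogonal and DCT ensembles. When $AA^\top=I$, the noise can be written as $\xi=\sigma A\zeta$ with $\zeta\sim\cN(0,I_N)$, so that $y=A(x_0+\sigma\zeta)$. Only sparsity separates the signal from the noise. Moreover, their sum is itself observed only through a projection.

We obtain two sharp answers for signals of density at most $\varrho\le(1-e^{-1})/2\approx0.316$ and arbitrary amplitude.

First, we compute the minimax risk of noise estimation on the scale $1/\ln N$ (theorem \ref{thm:noise}). Among normalized ensembles with bounded spectra, a logarithmic barrier is present for $\|AA^\top-I\|_F\ll\ln N$ and absent for $\|AA^\top-I\|_F\gg\ln N$. We describe the transition exactly when the eigenvalues of $AA^\top$ are uniformly close to one.

Second, for the row-orthogonal ensemble, we determine the optimal worst-case accuracy of the false positive rate and of the coverage of de-biased LASSO (theorem \ref{thm:lasso}). Here the penalty is chosen from a finite grid, away from interpolation, by the shortest-interval rule of \cite{TK}, and $\sigma\ge1/N$. The error is polynomially small if $\sigma$ is known. Otherwise it is of order $1/\ln N$ for the best possible method, and we construct a method that attains the optimal constant.

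Section \ref{sec:setting} specifies the problem and reviews earlier work. Section \ref{sec:noise} treats noise estimation, and section \ref{sec:lasso} treats de-biased LASSO. Section \ref{sec:summary} summarizes the results and their limitations. Two longer derivations are given in the appendices.

\section{Problem Setting}\label{sec:setting}

\subsection{Model specification}

We let $N\to\infty$ with $\gamma=M/N\in(0,1)$ fixed. A known rotation of $y$ changes neither the available information nor LASSO. We therefore write a rotationally invariant matrix as
\begin{equation}\label{eq:ensemble}
A=D^{1/2}H,\qquad \tr D=M,\qquad \|D\|\le K.
\end{equation}
Here $H$ consists of $M$ rows of a Haar orthogonal matrix and is independent of $\xi$. The matrix $D=\mathrm{diag}(D_1,\dots,D_M)\ge0$ is deterministic, $\|D\|$ is its operator norm, and $K$ is fixed. The row-orthogonal ensemble is the case $D=I$. We measure the distance from it by
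\[
\Delta=\|AA^\top-I\|_F=\|D-I\|_F .
\]
The unknown parameters are deterministic and range over
\[
\Theta_N=\{(x_0,\sigma):\ \|x_0\|_0\le\varrho N,\ \sigma>0\},
\]
where $\varrho\in(0,1/2)$ is fixed. We put
\[
\kappa=\kappa(\varrho)=\ln\frac1{1-2\varrho},\qquad W=\sigma^2+\frac{\|x_0\|^2}{N},\qquad \widehat W=\frac{\|y\|^2}{M}.
\]
Thus $W=\E\widehat W$ is the power of the data. The condition $\varrho\le(1-e^{-1})/2$ is the same as $\kappa\le1$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-n})$ for every $n$. Such statements, and the constants in the upper bounds, are uniform in $x_0$, $\sigma$ and $\lambda$ over the stated ranges. We write $\Phi$ for the standard normal distribution function and $\widehat\mu$ for the Fourier transform of a measure $\mu$.

\subsection{Noise estimation and the calibration of de-biased LASSO}

Our first object is the minimax risk
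\[
\mathcal R_N=\inf_{\widehat\sigma^2}\ \sup_{\Theta_N}\ \E\Big(\frac{\widehat\sigma^2-\sigma^2}{W}\Big)^2,
\]
where $\widehat\sigma^2$ is any function of $(y,A)$. The loss measures the error as a fraction of the power of the data.

Our second object is the scheme of \cite{TK} for $D=I$. Let $d=\|\widehat x\|_0/N$. The de-biased estimator and its predicted variance are
\begin{equation}\label{eq:scheme}
\xd=\widehat x+\frac{1-d}{\gamma-d}A^\top(y-A\widehat x),\qquad
V=\sigma^2+\frac{1-\gamma}{\gamma}\,\mathcal C,\qquad
\mathcal C=\frac{\|y-A\widehat x\|^2}{M(1-d/\gamma)^2}.
\end{equation}
With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, the intervals are $\xd_j\pm z_\alpha\sqrt V$. If $\sigma$ is unknown, the half-width must be replaced by a statistic. We ask how close the resulting error rate can be kept to $\alpha$.

Several lines of work are related to these questions. Li and Sur \cite{LS} developed a rigorous de-biasing theory for rotationally invariant designs. Noise estimators for such designs \cite{LS,LLS}, like the earlier ones in \cite{D,JBC}, exploit the spread of the spectrum and require it to be non-degenerate. Uniform Gaussian approximations for de-biased LASSO with i.i.d.\ Gaussian matrices are proved in \cite{MM}. Lower bounds for learning the signal distribution in linear models appear in \cite{FSWW}.

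The closest results concern the sequence model $A=I_N$. Jin and Cai \cite{JC,CJ} estimated the null variance from the empirical characteristic function, at the frequency where it first becomes small. The lower bounds in \cite{CJ} match characteristic functions at low frequencies and use heavy-tailed mixtures. We borrow these devices. For a fixed fraction of arbitrary non-zero means, the minimax rate $1/\ln N$ was established up to constants by Comminges \emph{et al} \cite{CCNT}, and extended to all $\varrho<1/2$ by Kotekal and Gao \cite{KG}.

When $AA^\top=I$, a lower bound for the sequence model passes to \eqref{eq:model} by data processing. That argument cannot see the cost of compression, which turns out to be the factor $1/\gamma$. It also gives no estimator for $M<N$ and does not describe the transition in $\Delta$. We instead use a comparison inequality for arbitrary matrices (lemma \ref{lem:transfer}) and a family of mutually indistinguishable priors (lemma \ref{lem:priors}).

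\section{A Minimax Approach to Noise Estimation}\label{sec:noise}

\subsection{The minimax risk for rotationally invariant matrices and its implications}

Let
\[
B(a,b)=\inf_{\delta}\sup_{|\theta|\le a}\E\big(\delta(\theta+bZ)-\theta\big)^2,\qquad Z\sim\cN(0,1),
\]
be the minimax risk for a bounded normal mean. We set $B(a,\infty)=a^2$ and $B(a,0)=0$. We use one classical fact \cite{G,CS}. For $0<b<\infty$, $B(a,b)$ is the Bayes risk of a finitely supported prior on $[-a,a]$, and its posterior mean $\delta_*$ is minimax. In particular, $\delta_*$ is bounded and continuous.

\begin{theorem}\label{thm:noise}
Let $A$ satisfy \eqref{eq:ensemble}, let $0<\varrho\le(1-e^{-1})/2$, and suppose that $\Delta/\ln N\to\varsigma\in[0,\infty]$. If $0<\varsigma<\infty$, suppose also that $\|D-I\|\to0$. Then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}(\ln N)^2\,\mathcal R_N=B\Big(\frac\kappa\gamma,\frac{\sqrt2}{\varsigma}\Big).
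\end{equation}
In particular, $\sqrt{\mathcal R_N}\sim\kappa/(\gamma\ln N)$ when $\varsigma=0$. When $\varsigma=\infty$, we have $\mathcal R_N=O(\Delta^{-2})$.

The lower bound in \eqref{eq:main} needs neither rotational invariance nor $\|D-I\|\to0$. It holds for every random $A$, independent of $\xi$, such that $AA^\top=D$ and the columns $a_j$ satisfy $\max_j|\|a_j\|^2-\gamma|\to0$ in probability.
\end{theorem}

The column condition holds for \eqref{eq:ensemble} by concentration on the sphere. It also holds for $M$ rows sampled uniformly from a DCT matrix. The entries of that matrix are $O(N^{-1/2})$, so Hoeffding's inequality for sampling without replacement applies. Hence no replacement for the noise estimator used in the DCT experiments of \cite{TK} has asymptotic worst-case error below $\kappa/(\gamma\ln N)$. For the geometric ensemble of \cite{TK}, after normalization, $\Delta$ is of order $\sqrt N$ and the parametric rate is attainable.

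The two arguments of $B$ correspond to two sources of information. Sparsity confines $\sigma^2$ to an interval of half-length $\kappa W/(\gamma\ln N)$, and in the worst case says nothing about its position within the interval. The spread of the spectrum supplies one Gaussian measurement of $\sigma^2$, with standard deviation $\sqrt2W/\Delta$. The theorem shows that, in the minimax sense, the data contain nothing more.

\subsection{Lower bound}\label{sec:lower}

\subsubsection{Comparison with a scalar channel}

For a probability measure $\pi$ on $\R$, let $\QQ_\pi$ be the law of $y=Az+\xi$, where the $z_j$ are i.i.d.\ with law $\pi$ and $\xi\sim\cN(0,I)$. The following proof projects scores and then bounds the variance of their sum, in the spirit of \cite{MB}.

\begin{lemma}\label{lem:transfer}
Let $A$ be any fixed matrix with $0<\gamma_-\le\|a_j\|^2\le\gamma_+$ for all $j$. Let $f_i$ be the density of $\pi_i*\cN(0,1/\gamma_+)$ for $i=0,1$. Then the total variation distance satisfies
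\[
\mathrm{TV}(\QQ_{\pi_0},\QQ_{\pi_1})^2\le\frac{2N\|A\|^2}{\gamma_-}\int\frac{(f_1-f_0)^2}{f_0+f_1}.
\]
\end{lemma}

\begin{proof}
For $0<u<1$, let $\pi_u=(1-u)\pi_0+u\pi_1$ and $h=d(\pi_1-\pi_0)/d\pi_u$. All expectations below use the prior $\pi_u$. For an event $E$ depending on $y$,
\[
\frac{d}{du}\QQ_{\pi_u}(E)=\sum_j\E[1_E\,h(z_j)].
\]
Put $r_j=z_j+a_j^\top\xi/\|a_j\|^2$. The vector $y-a_jr_j$ depends only on the other coordinates of $z$ and on the part of $\xi$ orthogonal to $a_j$. It is therefore independent of $(z_j,r_j)$. In the $j$th term we may thus replace $h(z_j)$ by $h_j(r_j)=\E[h(z_j)\mid r_j]$, which has mean zero.

Let $\Sigma$ be the correlation matrix of the variables $a_j^\top\xi$. Then $1\le\|\Sigma\|\le\|A\|^2/\gamma_-$. By Schur's inequality, every entrywise power $\Sigma^{\circ n}$, $n\ge1$, has norm at most $\|\Sigma\|$. Expanding in Hermite polynomials at fixed $z$ therefore gives
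\[
\Var\Big(\sum_jh_j(r_j)\,\Big|\,z\Big)\le\|\Sigma\|\sum_j\Var\big(h_j(r_j)\mid z_j\big).
\]
The conditional means $\E[h_j(r_j)\mid z_j]$ are independent. Hence
\[
\Var\sum_jh_j(r_j)\le\|\Sigma\|\sum_j\E h_j(r_j)^2 .
\]
The noise in $r_j$ has variance at least $1/\gamma_+$. By Jensen's inequality,
\[
\E h_j(r_j)^2\le\int\frac{(f_1-f_0)^2}{(1-u)f_0+uf_1}\le\frac1{\min(u,1-u)}\int\frac{(f_1-f_0)^2}{f_0+f_1}.
\]
Finally, $|\E[1_EX]|\le\frac12\sqrt{\Var X}$ for centered $X$, and $\int_0^1\min(u,1-u)^{-1/2}du=2\sqrt2$. Integrating in $u$ proves the lemma.
\end{proof}

\subsubsection{Indistinguishable sparse signals}

The next lemma is proved in appendix \ref{app:priors}.

\begin{lemma}\label{lem:priors}
Let $0<\kappa'<\kappa(\varrho)\le1$, and let $\mathcal S\subset[0,\kappa']$ be finite with $0\in\mathcal S$. There are symmetric probability measures $\mu_s$, $s\in\mathcal S$, with finite fourth moments, such that:
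\begin{enumerate}
\item[(i)] $\mu_s(\{0\})>1-\varrho$;
\item[(ii)] $\mu_s(dx)\ge c\,(1+x^2)^{-4}dx$ for some $c>0$;
\item[(iii)] for $|t|\le1$, the value $e^{-st^2}\widehat\mu_s(t)$ does not depend on $s$.
\end{enumerate}
\end{lemma}

Fix $\eta>0$ and put
\[
T^2=(1+\eta)\gamma\ln N,\qquad \delta_s=\frac{2s}{T^2},\qquad \theta_s=\delta_s\ln N=\frac{2s}{(1+\eta)\gamma}.
\]
Draw the entries of $Tx_0$ independently from $\mu_s$, and independently of $A$. With $\zeta\sim\cN(0,I_M)$, consider the two models
\[
\PP_s:\ y=Ax_0+(1+\delta_s)^{1/2}\zeta,\qquad\qquad
\QQ_s:\ y=Ax_0+(I+\delta_sD)^{1/2}\zeta .
\]
The model $\PP_s$ is \eqref{eq:model} with $\sigma^2=1+\delta_s$. Under it, $(x_0,\sigma)\in\Theta_N$ with probability tending to one, and $W\to1$ in probability.

Given $A$, the law of $y$ under $\QQ_s$ is $\QQ_{\pi_s}$, where
\[
\widehat\pi_s(t)=\widehat\mu_s(t/T)\,e^{-st^2/T^2}.
\]
These transforms agree on $[-T,T]$. In particular, the $\pi_s$ have a common variance $v$.

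Take $\gamma_-=\gamma/2$ and $\gamma_+=(1+\eta/2)\gamma$, and let $f_s$ be the density of $\pi_s*\cN(0,1/\gamma_+)$. By (ii), $f_0(x)\ge c'T^{-7}(1+x^2)^{-4}$. The fourth moments of the $\pi_s$ are bounded. Plancherel's theorem, applied to $(1+x^2)^2(f_s-f_0)$, gives
\[
\int\frac{(f_s-f_0)^2}{f_s+f_0}\le CT^7\int_{|t|\ge T}t^8e^{-t^2/\gamma_+}dt=o(1/N).
\]
The column bounds of lemma \ref{lem:transfer} hold with probability tending to one. Thus, for the laws of $(y,A)$,
\begin{equation}\label{eq:tv}
\mathrm{TV}(\QQ_s,\QQ_0)\to0\qquad(s\in\mathcal S).
\end{equation}

\subsubsection{Reduction to a bounded normal mean}

\begin{proof}[Proof of the lower bound in theorem \ref{thm:noise}]
We may assume $\varsigma<\infty$. Let $L_s=d\PP_s/d\QQ_s$ be the likelihood ratio of the joint laws of $(x_0,y,A)$. Put $b_i=\delta_s(D_i-1)/(1+\delta_s)$. Under $\QQ_s$,
\[
\ln L_s=\frac12\sum_i\big[\ln(1+b_i)-b_i\zeta_i^2\big].
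\]
Here $\max_i|b_i|\to0$ and $\sum_ib_i^2\to2m_s^2$, where $m_s=\theta_s\varsigma/\sqrt2$.

Suppose first that $\varsigma>0$. Then
\[
\ln L_s=m_sY_0-\frac{m_s^2}2+o_P(1),\qquad
Y_0=\frac{\sum_i(1-D_i)(\zeta_i^2-1)}{\sqrt2\,\Delta}.
\]
Since $\|D-I\|/\Delta\to0$, the variable $Y_0$ converges in law to $\cN(0,1)$. We replace it by the statistic
\[
Y=\frac{y^\top(I-D)y+v\Delta^2}{\sqrt2\,\Delta},
\]
whose definition does not involve $s$. Because $\tr(I-D)=0$ and $\tr(D-D^2)=-\Delta^2$, it has mean zero under every $\QQ_s$. Up to an additive constant, $\sqrt2\Delta(Y-Y_0)$ equals
\[
\delta_s\,\zeta^\top D(I-D)\zeta+2\zeta^\top(I+\delta_sD)^{1/2}(I-D)Ax_0+x_0^\top A^\top(I-D)Ax_0 .
\]
Given $A$, these three terms have variances $O(\Delta^2T^{-4})$, $O(\Delta^2T^{-2})$ and $O(\Delta^2T^{-4})$, and their means do not depend on $A$. Hence $Y-Y_0=o_P(1)$, and
\begin{equation}\label{eq:lan}
L_s=e^{m_sY-m_s^2/2}+o_P(1)\quad\text{under }\QQ_s .
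\end{equation}
If $\varsigma=0$, then $m_s=0$ and $L_s\to1$ in probability. In that case \eqref{eq:lan} holds with $Y=0$.

Now take any estimator, and let $\widehat\theta$ be the projection of $(\widehat\sigma^2-1)\ln N$ onto $[0,2\kappa/\gamma]$. For any probability weights $p_s$, its maximal risk multiplied by $(\ln N)^2$ is at least
\[
\sum_sp_s\,\E_{\PP_s}(\widehat\theta-\theta_s)^2-o(1).
\]
Fix $L>0$ and bound $L_s$ below by $\min(L_s,L)$. All integrands are then bounded. By \eqref{eq:lan} and \eqref{eq:tv}, the last display is at least
\[
\E_{\QQ_0}\Big[\min_{u}\sum_sp_s\min\big(e^{m_sY-m_s^2/2},L\big)(u-\theta_s)^2\Big]-o(1).
\]
Let $N\to\infty$, and then $L\to\infty$. The limit is the Bayes risk of the prior $\{(\theta_s,p_s)\}$ for one observation from $\cN(\theta\varsigma/\sqrt2,1)$.

Any finitely supported prior on $[0,2\kappa'/((1+\eta)\gamma)]$ can be used. We obtain
\[
\liminf_N\,(\ln N)^2\mathcal R_N\ge B\Big(\frac{\kappa'}{(1+\eta)\gamma},\frac{\sqrt2}\varsigma\Big).
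\]
For $0<c<1$, we have $B(ca,b)\ge B(ca,cb)=c^2B(a,b)$. Letting $\eta\downarrow0$ and $\kappa'\uparrow\kappa$ completes the proof.
\end{proof}

\subsection{Construction of an optimal estimator}

\subsubsection{Estimating the variance of a de-biased vector}

For $r\in\R^N$, put $\varphi_r(t)=N^{-1}\sum_j\cos(tr_j)$. Since the signal amplitudes are unrestricted, we use only frequencies on the grid $\mathcal F=\{e^{n/N}:n\in\mathbb Z\}$. Call a pair $(r,V)$ \emph{regular} if it satisfies the following two conditions.
\begin{enumerate}
\item[(R1)] For all $t\in\mathcal F$ with $Vt^2\le\ln N$,
\[
\big|\varphi_r(t)-e^{-Vt^2/2}\varphi_{x_0}(t)\big|\le(\ln N)^4/\sqrt N .
\]
\item[(R2)] The empirical distribution function of $(r_j-x_{0,j})/\sqrt V$ is uniformly within $N^{-1/4}$ of $\Phi$. This holds both over all $j$ and over $\{j:x_{0,j}=0\}$.
\end{enumerate}
The next proposition is proved in appendix \ref{app:density}. The penalty $\lambda=\infty$ stands for $\widehat x=0$.

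\begin{proposition}\label{prop:regular}
Let $A$ satisfy \eqref{eq:ensemble}, and let $(x_0,\sigma)\in\Theta_N$.
\begin{enumerate}
\item[(a)] Suppose $\Delta=O(\ln N)$, and put $V_\infty=\sigma^2+(1-\gamma)W/\gamma$. Then, w.o.p., the pair $(A^\top y/\gamma,V_\infty)$ is regular and $\widehat W/W=1+O((\ln N)^2/\sqrt N)$.
\item[(b)] Suppose $D=I$, $\sigma\ge1/N$ and $\lambda\in(0,N]\cup\{\infty\}$. Fix $\eta_0\in(0,\gamma)$. Then, w.o.p., either $d>\gamma-\eta_0$ or the pair $(\xd,V)$ in \eqref{eq:scheme} is regular.
\end{enumerate}
\end{proposition}

Put $\ell_N=\frac12\ln N-\sqrt{\ln N}$ and define
\begin{equation}\label{eq:vhat}
\widehat\tau(\ell)=\min\Big\{\frac{t^2}2:\ t\in\mathcal F,\ \varphi_r(t)\le e^{-\ell}\Big\},\qquad
\widehat V(r)=\frac{\ell_N+1/\ln N}{\int_{\ell_N-1/2}^{\ell_N+1/2}\widehat\tau(\ell)\,d\ell},
\end{equation}
with $\min\emptyset=\infty$. This estimator does not use $\varrho$. Averaging over $\ell$ makes its leading error deterministic, which is needed in the critical window.

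\begin{lemma}\label{lem:fourier}
Let $\|x_0\|_0\le\varrho N$ with $\varrho<1/2$. There is a number $\vartheta\in[0,\kappa]$, depending only on $(x_0,V,N)$, such that uniformly over regular pairs $(r,V)$,
\[
\frac{\widehat V(r)}V-1=\frac{2+o(1)}{\ln N}\Big(\vartheta+\frac1{\ln N}\Big).
\]
\end{lemma}

\begin{proof}
Define $\tau(\ell)$ in the same way as $\widehat\tau(\ell)$, with $e^{-Vt^2/2}\varphi_{x_0}(t)$ in place of $\varphi_r(t)$. Sparsity gives $e^{-\kappa}=1-2\varrho\le\varphi_{x_0}\le1$. Therefore, for $|\ell-\ell_N|\le1$,
\begin{equation}\label{eq:tau}
\ell-\kappa\le V\tau(\ell)\le\ell e^{2/N}<\tfrac12\ln N .
\end{equation}
Let $\iota=\exp(-\frac12\sqrt{\ln N})$. The error in (R1) is $o(\iota e^{-\ell_N})$. Hence
\[
\tau(\ell-\iota)\le\widehat\tau(\ell)\le\tau(\ell+\iota)\qquad\text{for }|\ell-\ell_N|\le1/2 .
\]
Integrating over this range gives $V\int\widehat\tau=V\int\tau+O(\iota\ln N)$. Set $\vartheta=\max(0,\ell_N-V\int\tau)$. By \eqref{eq:tau}, $\vartheta\le\kappa$ and $V\int\widehat\tau=\ell_N-\vartheta+o(1/\ln N)$. Substitution in \eqref{eq:vhat} proves the claim.
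\end{proof}

\subsubsection{Combining sparsity with the spectrum}

\begin{proof}[Proof of the upper bounds in theorem \ref{thm:noise}]
\emph{The spectral estimator.} When $\varsigma>0$, we use a moment estimator of the type in \cite{D,JBC}:
\[
\widehat\sigma_1^2=\widehat W-\frac{y^\top(D-I)y}{\Delta^2}.
\]
Let $v_0=\|x_0\|^2/N$. We may write $(Hx_0)_i=\|x_0\|g_i/\|g\|$ with $g\sim\cN(0,I_N)$. Replacing $\|g\|$ by $\sqrt N$ turns $y$ into a vector $y^\circ$ with independent entries $\cN(0,W+v_0(D_i-1))$.

We have $\sqrt N/\|g\|=1+O(N^{-1/2})$ in every fixed $L^p$. Expanding the quadratic forms therefore gives
\[
\widehat\sigma_1^2-\sigma^2=-\frac1{\Delta^2}\sum_i(D_i-1)\big(y_i^{\circ2}-\E y_i^{\circ2}\big)+O_{L^2}(WN^{-1/2}).
\]
The first term has variance $O(W^2/\Delta^2)$, and $\Delta^2=O(N)$. This proves the assertions for $\varsigma=\infty$. If $0<\varsigma<\infty$ and $\|D-I\|\to0$, Lyapunov's theorem gives, along any sequence of parameters,
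\begin{equation}\label{eq:clt}
\frac{\ln N}{W}\,(\widehat\sigma_1^2-\sigma^2)\ \Rightarrow\ \cN(0,2/\varsigma^2).
\end{equation}

\emph{The sparsity-based estimator.} For $\varsigma<\infty$, put
\[
\widehat\sigma_2^2=\widehat V(A^\top y/\gamma)-\frac{1-\gamma}\gamma\widehat W-\frac{\kappa\widehat W}{\gamma\ln N}.
\]
By proposition \ref{prop:regular}(a) and lemma \ref{lem:fourier}, w.o.p.,
\[
\frac{\ln N}{W}(\sigma^2-\widehat\sigma_2^2)=\theta_N+o(1),\qquad \theta_N=\frac\kappa\gamma-\frac{2\vartheta V_\infty}{W}.
\]
The number $\theta_N$ is deterministic. Since $V_\infty\le W/\gamma$, it lies in $[-\kappa/\gamma,\kappa/\gamma]$.

\emph{The combination.} Let $\delta_*$ be the minimax rule for $B(\kappa/\gamma,\sqrt2/\varsigma)$, and set
\[
\widehat\sigma^2=\widehat\sigma_2^2+\frac{\widehat W}{\ln N}\,\delta_*\Big(\frac{\ln N}{\widehat W}(\widehat\sigma_1^2-\widehat\sigma_2^2)\Big).
\]
For $\varsigma=0$, take $\widehat\sigma^2=\widehat\sigma_2^2$. In both cases, truncate the result to $[0,2\widehat W]$.

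On the event in proposition \ref{prop:regular}(a), truncation does not increase the error, and the loss multiplied by $(\ln N)^2$ is bounded. The complementary event contributes $o((\ln N)^{-2})$ to the risk, because $\widehat W/W$ has bounded moments.

Take any sequence of parameters and a subsequence on which $\theta_N\to\theta$. If $\varsigma=0$, the upper limit of the rescaled risk is at most $\theta^2$. Otherwise, by \eqref{eq:clt}, it is at most $\E(\delta_*(\theta+\sqrt2Z/\varsigma)-\theta)^2$. In both cases it is bounded by the right side of \eqref{eq:main}.
\end{proof}

\section{Calibration of De-biased LASSO}\label{sec:lasso}

\subsection{Settings}

Let $A$ be drawn from the row-orthogonal ensemble. Fix $\alpha\in(0,1)$ and $\eta_0\in(0,\gamma)$. Let $\Theta_N'$ be the part of $\Theta_N$ on which $\sigma\ge1/N$.

Take a deterministic grid $\Lambda_N\subset(0,N]\cup\{\infty\}$ that contains $\infty$ and has at most $N$ points. Call a penalty in the grid \emph{admissible} if its fit has $d\le\gamma-\eta_0$. Following \cite{TK}, select the admissible penalty that gives the shortest interval. By \eqref{eq:scheme}, this amounts to minimizing $\mathcal C$, which does not require knowledge of $\sigma$.

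Given any statistic $\widehat c=\widehat c(y,A)\ge0$, report the intervals $\xd_j\pm\widehat c$ and reject the hypothesis $x_{0,j}=0$ when $|\xd_j|>\widehat c$. The false positive rate is
\[
\mathrm{FPR}=\frac{|\{j:\ x_{0,j}=0,\ |\xd_j|>\widehat c\,\}|}{|\{j:\ x_{0,j}=0\}|}.
\]
By proposition \ref{prop:regular}(b) and a union bound over $\Lambda_N$, the selected pair $(\xd,V)$ is regular w.o.p. On this event, (R2) gives
\begin{equation}\label{eq:fpr}
\mathrm{FPR}=2\Phi(-\widehat c/\sqrt V)+O(N^{-1/4}).
\end{equation}
If $\sigma$ is known, the choice $\widehat c=z_\alpha\sqrt V$ therefore has a polynomially small error.

\subsection{Results}

\begin{theorem}\label{thm:lasso}
In the above setting, let $0<\varrho\le(1-e^{-1})/2$ and $\omega=\kappa\,z_\alpha\Phi'(z_\alpha)$.
\begin{enumerate}
\item[(a)] For every statistic $\widehat c$ and every fixed interval $J$ of length less than $2\omega$,
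\[
\limsup_{N\to\infty}\ \inf_{\Theta_N'}\ \PP\big\{(\mathrm{FPR}-\alpha)\ln N\in J\big\}\le\tfrac12 .
\]
\item[(b)] For $\widehat c=z_\alpha\widehat V(\xd)^{1/2}$ and every $\eta>0$,
\[
\lim_{N\to\infty}\ \inf_{\Theta_N'}\ \PP\big\{-2\omega-\eta\le(\mathrm{FPR}-\alpha)\ln N\le0\big\}=1 .
\]
\end{enumerate}
Both statements also hold if $\mathrm{FPR}$ is replaced by the fraction of the $N$ intervals that miss their target.
\end{theorem}

\begin{proof}
Equation \eqref{eq:fpr} holds for either error rate. We use it together with
\begin{equation}\label{eq:taylor}
2\Phi(-z_\alpha e^{u/2})=\alpha-z_\alpha\Phi'(z_\alpha)\,u+O(u^2).
\end{equation}

For (b), lemma \ref{lem:fourier} shows that, w.o.p.,
\[
\frac1{(\ln N)^2}\le\ln\frac{\widehat V(\xd)}V\le\frac{2\kappa+o(1)}{\ln N}.
\]
The lower bound is much larger than the remainder in \eqref{eq:fpr}. The claim now follows from \eqref{eq:taylor}.

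For (a), choose an open interval $J'$ that contains the closure of $J$ and has length $|J'|<2\omega$. Use the construction of section \ref{sec:lower} with $\mathcal S=\{0,\kappa'\}$. Choose its constants so that
\begin{equation}\label{eq:choice}
\frac{2\kappa'}{1+\eta}>\frac{|J'|}{z_\alpha\Phi'(z_\alpha)} .
\end{equation}
Since $D=I$, we have $\PP_s=\QQ_s$. By \eqref{eq:tv}, the two laws of the data are at total variation distance $o(1)$.

Under $\PP_s$, the variance in \eqref{eq:scheme} equals the statistic $V_s=1+\delta_s+(1-\gamma)\mathcal C/\gamma$. The penalty $\infty$ is admissible, so the selected fit satisfies $\mathcal C\le\widehat W=1+o_P(1)$. Consequently $V_0\le1/\gamma+o_P(1)$, and
\begin{equation}\label{eq:sep}
\ln N\cdot\ln\frac{V_{\kappa'}}{V_0}\ge\frac{2\kappa'}{1+\eta}-o_P(1).
\end{equation}

Let $E_s$ be the event that $\{2\Phi(-\widehat c/\sqrt{V_s})-\alpha\}\ln N\in J'$. It depends only on the data. On $E_0\cap E_{\kappa'}$, inverting \eqref{eq:taylor} bounds the left side of \eqref{eq:sep} by $|J'|/(z_\alpha\Phi'(z_\alpha))+o(1)$. By \eqref{eq:choice}, this intersection has probability $o(1)$. Therefore
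\[
\PP_0(E_0)+\PP_{\kappa'}(E_{\kappa'})\le1+o(1).
\]
Under $\PP_s$, the parameters lie in $\Theta_N'$ with probability tending to one. By \eqref{eq:fpr}, each of the two terms is at least the infimum in (a), minus $o(1)$. This proves (a).
\end{proof}

The rule in (b) is conservative, and it attains the optimal range of error rates without knowing $\varrho$. If $\varrho$ is known, multiplying $\widehat V$ by $1-\kappa/\ln N$ centers that range. The best guarantee that holds with probability tending to one is thus
\[
|\mathrm{FPR}-\alpha|\le\frac{z_\alpha\Phi'(z_\alpha)+o(1)}{\ln N}\,\ln\frac1{1-2\varrho}.
\]

The measurement ratio has dropped out of this bound. For the least favorable signals, compression enlarges both the uncertainty in $\sigma^2$ and the variance of $A^\top y/\gamma$ by the factor $1/\gamma$.

For $\varrho=0.1$, the density used in \cite{TK}, and $\alpha=0.05$, we have $\omega\approx0.026$. This small constant is compatible with the close agreement seen in their simulations, although the worst-case error decays very slowly.

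\section{Summary}\label{sec:summary}

For densities $\varrho\le(1-e^{-1})/2$, we determined the cost of an unknown noise level in underdetermined sparse regression with a flat or nearly flat spectrum. The minimax error is asymptotic to $\kappa/(\gamma\ln N)$ until $\|AA^\top-I\|_F$ reaches the order $\ln N$. At that scale, for uniformly small spectral deviations, the risk is that of a bounded normal mean. Under the conditions of section \ref{sec:lasso}, the same obstruction fixes the best worst-case calibration of de-biased LASSO, and the estimator \eqref{eq:vhat} attains it.

Our upper bounds hold for every $\varrho<1/2$, but we have not shown that their constants are sharp beyond $(1-e^{-1})/2$. For the DCT ensemble, we proved only the lower bound in theorem \ref{thm:noise}. Finally, the results are asymptotic and concern the worst case. The least favorable signals have non-zero entries of order $\sigma/\sqrt{\ln N}$, and assumptions that exclude such signals may allow faster rates.

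\appendix

\section{Construction of the Least Favorable Priors}\label{app:priors}

\subsection{An exact family on a lattice}

Assume $\kappa=\kappa(\varrho)\le1$. For $0\le a\le\kappa$, let $F_a$ be the even, $2$-periodic function given by
\[
F_a(t)=\frac{2(1-\varrho)\,e^{-at^2}}{e^{-\kappa t^2}+e^{-\kappa(1-t)^2}},\qquad0\le t\le1 .
\]
It is continuous, and $F_a(0)=1$. With $x=1/2-t$,
\[
F_a(t)=(1-\varrho)e^{(\kappa-a)/4}\,E(x)\,(1+\tanh ax),\qquad
E(x)=e^{(\kappa-a)x^2}\frac{\cosh ax}{\cosh\kappa x}.
\]
We have
\[
(\ln E)''=2(\kappa-a)+\frac{a^2}{\cosh^2ax}-\frac{\kappa^2}{\cosh^2\kappa x}\ge(\kappa-a)(2-\kappa-a)\ge0 .
\]
Thus $E$ is even and convex, and $1\le E\le e^{1/4}$ on $[-1/2,1/2]$.

We show that the Fourier coefficients $c_n=\int_0^1F_a(t)\cos(n\pi t)\,dt$ are non-negative. For even $n$, only $E$ contributes. This gives $c_0\ge1-\varrho$. For even $n\ge2$,
\[
\int_0^1E(\tfrac12-t)\cos(n\pi t)\,dt=\frac1{(n\pi)^2}\int_0^1E''(\tfrac12-t)\,(1-\cos n\pi t)\,dt\ge0 .
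\]

For odd $n$, only $\psi(x)=E(x)\tanh ax$ contributes. By integration by parts and symmetry, $c_n$ is a positive multiple of
\begin{equation}\label{eq:odd}
\int_0^{1/2}\psi'(\tfrac12-t)\sin(n\pi t)\,dt .
\end{equation}
Write $\psi'=a+\psi_1-\psi_2$, where
\[
\psi_1=E'\tanh ax+a(E-1),\qquad \psi_2=aE\tanh^2ax .
\]
Both functions are non-negative and non-decreasing on $[0,1/2]$. The integral $\int_0^u\sin(n\pi t)\,dt$ lies in $[0,2/(n\pi)]$ for every $u$, and equals $1/(n\pi)$ at $u=1/2$. By the second mean value theorem, \eqref{eq:odd} is at least
\[
\frac{a-2\psi_2(1/2)}{n\pi}\ge\frac a{n\pi}\Big(1-\frac{e^{1/4}}2\Big)\ge0 .
\]

A continuous periodic function with non-negative Fourier coefficients has an absolutely convergent Fourier series. Hence $F_a$ is the characteristic function of a symmetric law on $\pi\mathbb Z$, with mass at least $1-\varrho$ at zero. Moreover,
\begin{equation}\label{eq:match}
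e^{-st^2}F_{\kappa-s}(t)=F_\kappa(t)\qquad(|t|\le1,\ 0\le s\le\kappa).
\end{equation}

\subsection{Proof of lemma \ref{lem:priors}}

It remains to modify the tails. Choose $\varrho'<\varrho$ with $\kappa(\varrho')>\kappa'$, and put $b=(\kappa(\varrho')/\kappa')^{1/2}>1$. Apply the above construction at density $\varrho'$, and set
\[
\widehat\nu_s(t)=F_{\kappa(\varrho')-sb^2}(t/b),\qquad s\in\mathcal S .
\]
Then $\nu_s(\{0\})\ge1-\varrho'$. By \eqref{eq:match}, $\widehat\nu_s(t)=e^{st^2}\widehat\nu_0(t)$ for $|t|\le b$.

Let $\chi$ be a smooth even function that equals one on $[-1,1]$ and is supported in $(-b,b)$. Let $\nu_s^L$ be the restriction of $\nu_s$ to $[-L,L]$. Define a real, even Schwartz function $k_s$ by
\[
\widehat k_s=\chi\,\big(e^{st^2}\widehat\nu_0^L-\widehat\nu_s^L\big)
=\chi\,(\widehat\nu_s-\widehat\nu_s^L)-\chi e^{st^2}(\widehat\nu_0-\widehat\nu_0^L).
\]
The second expression shows that $\|k_s\|_1\to0$ as $L\to\infty$. The signed measures $\nu_s^L+k_s\,dx$ satisfy (iii).

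To restore positivity, let $w_0(x)=(1+x^2)^{-4}$. Fix a Schwartz function $k$ whose transform equals one on $[-b,b]$. Then $k_s=k_s*k$, so $|k_s|\le C|k_s|*w_0$. Also, $w_0*\cN(0,u)\ge cw_0$ for $0\le u\le2$. Put
\[
w=C'\sum_{s\in\mathcal S}|k_s|*w_0+L^{-1}w_0,\qquad \widetilde w_s=w*\cN\big(0,2(\kappa'-s)\big).
\]
For a large $C'$ independent of $L$, we get $\widetilde w_s\ge|k_s|+cL^{-1}w_0$. The function $e^{-st^2}$ times the transform of $\widetilde w_s$ does not depend on $s$.

The measures $\nu_s^L+(k_s+\widetilde w_s)\,dx$ are therefore positive and symmetric. They have finite fourth moments and satisfy (ii) and (iii). By (iii) at $t=0$, they have a common total mass, which tends to one as $L\to\infty$. For large $L$, dividing by this mass leaves an atom at zero of size greater than $1-\varrho$. \qed

\section{Derivation of the Gaussian Approximation}\label{app:density}

We prove proposition \ref{prop:regular}. Throughout, $\varepsilon=\ln N/\sqrt N$ and $N$ is large.

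\subsection{A criterion for regularity}

\begin{lemma}\label{lem:criterion}
Fix $x_0$ with $\|x_0\|_0\le N/2$ and a number $\overline V>0$. There is a compact set
\[
\mathcal G\subset\{h\in\R^N:\ |\|h\|-\sqrt N|\le\ln N\}
\]
that contains a standard Gaussian vector w.o.p.\ and has the following property. If $N^{-2}\le V/\overline V\le N^2$ and $(r-x_0)/\sqrt V$ is within distance $(\ln N)^3$ of $\mathcal G$, then $(r,V)$ is regular.
\end{lemma}

\begin{proof}
Besides the norm bound, impose two conditions on $h$. First, its empirical distribution functions on the two index sets in (R2) are within $\varepsilon$ of $\Phi$. Second,
\[
\Big|\frac1N\sum_j\cos(tx_{0,j}+ah_j)-e^{-a^2/2}\varphi_{x_0}(t)\Big|\le2\varepsilon
\]
for all $0\le a\le\sqrt{\ln N}$ and all $t\in\mathcal F$ with $N^{-4}\le\overline Vt^2\le N^3$.

For a Gaussian vector, the first condition holds w.o.p.\ by the Dvoretzky--Kiefer--Wolfowitz inequality. The second involves $O(N\ln N)$ values of $t$. It follows from Hoeffding's inequality on a $1/N$-net of values of $a$, since the left side is $O(1)$-Lipschitz in $a$.

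Now perturb $h$ by a vector of norm at most $(\ln N)^3$. The cosine average changes by at most $(\ln N)^{7/2}/\sqrt N$. Taking $a=t\sqrt V$ gives (R1) when $Vt^2\ge N^{-2}$. For smaller $t$, (R1) follows from $|\varphi_r(t)-\varphi_{x_0}(t)|\le2t\sqrt V$. At most $N^{2/3}(\ln N)^6$ coordinates move by more than $N^{-1/3}$, which gives (R2).
\end{proof}

\subsection{The linear estimator}

Write $\xi=\sigma H\zeta$ with $\zeta\sim\cN(0,I_N)$ independent of $H$. Put $z=x_0+\sigma\zeta$ and $P=H^\top H$. Given $z$,
\[
Pz=\beta z+\sqrt{\beta(1-\beta)}\,\|z\|\,v,
\]
where $\beta\sim\mathrm{Beta}(M/2,(N-M)/2)$ and $v$ is a uniform unit vector orthogonal to $z$. Realize $v$ as the normalized projection of an independent $\zeta'\sim\cN(0,I_N)$. Then, w.o.p.,
\[
\beta=\gamma+O(\varepsilon),\qquad \|z\|^2=NW(1+O(\varepsilon)),\qquad \|\sqrt Nv-\zeta'\|=O(\ln N).
\]
Up to an error of norm $O(\sqrt W\ln N)$, the vector $Pz/\gamma-x_0$ therefore equals
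\[
\sigma\zeta+\sqrt{(1-\gamma)W/\gamma}\;\zeta'\ \sim\ \cN(0,V_\infty I).
\]

The vectors $y-Hz$ and $A^\top y-Pz$ have norms at most $\Delta(\|Hx_0\|_\infty+\|\xi\|_\infty)$. This is $O(\sqrt W(\ln N)^2)$ w.o.p. Since $V_\infty$ and $W$ are of the same order, lemma \ref{lem:criterion} with $\overline V=V_\infty$ gives regularity. The estimate for $\widehat W$ follows from $\|Hz\|^2=\beta\|z\|^2$. This proves (a).

The same argument proves (b) on the event $\widehat x=0$. On that event, $\xd=A^\top y/\gamma$ and $V/V_\infty=1+O((\ln N)^2/\sqrt N)$.

\subsection{The density of the LASSO solution}

It remains to treat $D=I$ and $\lambda\le N$, on the event that the support size $k=dN$ satisfies $1\le k\le(\gamma-\eta_0)N$. We compute the joint density of the solution and its subgradient. For fixed designs this device is due to Zhou \cite{Z}. We average it over the design by a Kac--Rice calculation \cite{AW}.

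The columns of $A$ are almost surely in general position, so the LASSO solution is unique \cite{T13}. Let $\mathcal L$ be the row space of $A$, and put
\[
e=\widehat x-x_0,\qquad g=A^\top(y-A\widehat x),\qquad w=\widehat x+g .
\]
By the optimality conditions, $\widehat x$ is obtained by soft-thresholding $w$ at $\lambda$. We regard $\widehat x$, $e$, $g$ and the support $S$ as functions of $w\in\R^N$. The remaining optimality conditions are
\[
g\in\mathcal L,\qquad A^\top\xi=g+Pe .
\]

Fix $S$ and the signs on $S$. This fixes $g_S\ne0$. Given $\mathcal L$, the vector $A^\top\xi$ is isotropic Gaussian on $\mathcal L$. The spaces $P\R^S$ and $\mathcal L\cap\R^{S^c}$ are orthogonal complements in $\mathcal L$. Hence the change of variables from $(\widehat x_S,g)$ to $A^\top\xi$ has Jacobian $\det(P_{SS})^{1/2}$.

Next write $\mathcal L=\ker\Xi$, where $\Xi$ is a standard Gaussian $(N-M)\times N$ matrix. Integrating first over the Gaussian vector $\Xi_Sg_S$ and applying the linear coarea formula gives, for $F\ge0$,
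\[
\E\int_{\{g\in\mathcal L:\ g_S\text{ fixed}\}}F
=\int\frac{\E\big[F\det(\Xi_{S^c}\Xi_{S^c}^\top)^{1/2}\,\big|\,\Xi g=0\big]}{(2\pi\|g\|^2)^{(N-M)/2}}\,dg_{S^c}.
\]
Sylvester's identity gives $\det(\Xi_{S^c}\Xi_{S^c}^\top)=\det(\Xi\Xi^\top)\det(P_{SS})$. Given $\Xi g=0$, the space $\mathcal L$ has the uniform law $\mathcal U_g$ on $M$-dimensional spaces containing $g$. It is then independent of $\Xi\Xi^\top$, and
\[
\E\big[\det(\Xi\Xi^\top)^{1/2}\,\big|\,\Xi g=0\big]=2^{(N-M)/2}\,\frac{\Gamma(N/2)}{\Gamma(M/2)}.
\]
On the event under consideration, the joint law of $(w,\mathcal L)$ is therefore
\begin{equation}\label{eq:density}
\frac{\Gamma(N/2)}{\Gamma(M/2)}\;\frac{\det(P_{SS})}{(\pi\|g\|^2)^{(N-M)/2}}\;
\frac{e^{-\|g+Pe\|^2/2\sigma^2}}{(2\pi\sigma^2)^{M/2}}\;dw\;\mathcal U_g(d\mathcal L).
\end{equation}

For almost every $w$, we can write $e=ag+e_\perp$ with $e_\perp\perp g$ and $e_\perp\ne0$. Put
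\[
G=\frac{\|g\|^2}N,\qquad b=\frac{\|e_\perp\|}{\|g\|},\qquad
\beta=\frac{\|Pe_\perp\|^2}{\|e_\perp\|^2},\qquad U=(1+a)^2+b^2\beta .
\]
Then $\|g+Pe\|^2=NGU$. Under $\mathcal U_g$, we have $\beta\sim\mathrm{Beta}((M-1)/2,(N-M)/2)$.

Condition further on $Pe_\perp$. The rest of $\mathcal L$ is a uniform $(M-2)$-dimensional subspace of $\mathrm{span}(g,e,Pe)^\perp$, which has dimension $N-3$. The latter space contains a subspace of $\R^S$ of dimension $k'=\max(k-3,0)$. By Fischer's inequality and $0\le P\le I$, $\det(P_{SS})$ is at most the determinant of the compression of $P$ to this subspace.

The principal minors of order $k'$ of a projection of rank $M-2$ sum to $\binom{M-2}{k'}$. By symmetry, the conditional mean of $\det(P_{SS})$ is thus at most
\[
\binom{M-2}{k'}\Big/\binom{N-3}{k'}\le N^C\binom Mk\Big/\binom Nk .
\]
Insert this bound and the beta density in \eqref{eq:density}, and apply Stirling's formula. The density $f$ of $(w,\beta)$ satisfies
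\begin{equation}\label{eq:fbound}
f(w,\beta)\le N^C\beta^{-3/2}(1-\beta)^{-1}e^{N\Psi/2},
\end{equation}
where, with $j(x)=x-1-\ln x$,
\begin{align*}
\Psi={}&-\ln(2\pi\mathrm eG)+\gamma\ln\frac{\gamma\beta}U+(1-\gamma)\ln\frac{1-\beta}{1-\gamma}-\gamma\,j\Big(\frac{GU}{\gamma\sigma^2}\Big)\\
&+2(1-d)\ln(1-d)-2(\gamma-d)\ln(\gamma-d).
\end{align*}

\subsection{Comparison with spherically symmetric errors}

For $q>0$, put $u_q=e+qg$. The map $w\mapsto u_q$ is a piecewise linear bijection of $\R^N$ with Jacobian $q^{N-k}$. We compare $\Psi$ with
\[
\Psi_q=2(1-d)\ln q-\ln\big(2\pi\mathrm e\|u_q\|^2/N\big).
\]
From now on, $q=q(w)$ is the unique positive root of
\[
q(a+q)=(1-d)\big[(a+q)^2+b^2\big].
\]
Define
\[
p=\frac q{1-d},\qquad c=\frac{a+q}p\in(0,1),\qquad l=d+\frac1p,\qquad m=1-l,\qquad n=c(1-\beta).
\]
Then $\|u_q\|^2=NGcp^2$, $b^2=c(1-c)p^2$ and $1+a=p(c-m)$. It follows that
\[
\frac U{cp^2\beta}=1-\frac{m^2}n+\frac{(n-m)^2}{n\beta}
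=\frac{l^2}{1-n}+\frac{(n-m)^2}n\Big(\frac1\beta-\frac1{1-n}\Big).
\]
Since $1-n-\beta=n(1-c)/c$, this can be written as
\begin{equation}\label{eq:U}
U=\frac{c\beta\,(lp)^2}{1-n}\,(1+\Omega),\qquad \Omega=\frac{(n-m)^2(1-c)}{c\beta l^2}\ge0 .
\end{equation}
Let $\kl(x,x')=x\ln\frac x{x'}+(1-x)\ln\frac{1-x}{1-x'}$, and note that
\[
\gamma\kl(d/\gamma,d/l)=\gamma\ln(l/\gamma)+(\gamma-d)\ln\big(p(\gamma-d)\big).
\]
Substituting \eqref{eq:U} in $\Psi$ gives the identity $\Psi=\Psi_q-\mathcal I$, where
\begin{equation}\label{eq:I}
\mathcal I=\kl(\gamma,1-n)+2\gamma\kl\Big(\frac d\gamma,\frac dl\Big)+\gamma\ln(1+\Omega)+\gamma\,j\Big(\frac{GU}{\gamma\sigma^2}\Big).
\end{equation}
All four terms are non-negative.

The same quantity $\mathcal I$ controls the prefactors in \eqref{eq:fbound}. We use
\[
\kl(x,x')\ge-\ln2-x\ln x'-(1-x)\ln(1-x'),
\]
together with $1/N\le d\le\gamma-\eta_0$ and $1-d/l=1/(lp)$. These show that each of
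\[
\frac1n,\qquad\frac1{1-n},\qquad lp=1+dp,\qquad1+\Omega,\qquad\frac{\sigma^2}{GU}
\]
is at most $\exp\{C(1+\mathcal I)\}$. They also give $\ln(1+1/(dp))\le CN(1+\mathcal I)$.

Now $c\ge n$ and $1-\beta\ge n$. Also, $\lambda^2/N\le G\le\lambda^2\le N^4\sigma^2$. Using \eqref{eq:U} for the last bound, we obtain
\begin{equation}\label{eq:ranges}
\begin{gathered}
|\ln q|+\big|\ln(\|u_q\|/\lambda)\big|\le CN(1+\mathcal I),\\
c^{-1}+(1-\beta)^{-1}+\beta^{-1}\le N^4\exp\{C(1+\mathcal I)\}.
\end{gathered}
\end{equation}

Consider the reference density
\[
F(w,q')=\frac{\Gamma(N/2)}{2\pi^{N/2}}\;\frac{q'^{\,N-k}}{\|u_{q'}\|^{N}}\;
\frac1{\pi^2q'\,(1+\ln^2q')\,\big(1+\ln^2(\|u_{q'}\|/\lambda)\big)}
\]
on $\R^N\times(0,\infty)$. It is a probability density. Under it, $\ln q'$ and $\ln(\|u_{q'}\|/\lambda)$ are independent Cauchy variables, and the direction of $u_{q'}$ is uniform.

Let $\mathcal W(w)=\{q':|\ln(q'/q)|\le\sqrt c/N\}$. For $q'\in\mathcal W(w)$,
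\[
\|u_{q'}-u_q\|\le2\|u_q\|/N .
\]
Thus $F(w,q')$ is within a constant factor of $F(w,q)$ on this window. Combining \eqref{eq:fbound}, \eqref{eq:I} and \eqref{eq:ranges} gives
\begin{equation}\label{eq:dom}
f(w,\beta)\le N^C\exp(-N\mathcal I/4)\int_{\mathcal W(w)}F(w,q')\,dq' .
\end{equation}

Take $\mathcal G$ from lemma \ref{lem:criterion} with $\overline V=\sigma^2+\lambda^2$, and let $\mathcal T=\{h/\|h\|:h\in\mathcal G\}$. A uniform unit vector lies in $\mathcal T$ w.o.p. If $u_q/\|u_q\|$ is farther than $4/N$ from $\mathcal T$, then $u_{q'}/\|u_{q'}\|\notin\mathcal T$ throughout $\mathcal W(w)$. Integrating \eqref{eq:dom} therefore shows that, w.o.p.\ on the event under consideration,
\begin{equation}\label{eq:good}
\mathcal I\le\varepsilon^2,\qquad \mathrm{dist}\big(u_q/\|u_q\|,\mathcal T\big)\le4/N .
\end{equation}

\subsection{Identification of the de-biased estimator}

Assume \eqref{eq:good}, and put $p_0=1/(\gamma-d)\in[1,1/\eta_0]$. By Pinsker's inequality and \eqref{eq:I},
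\begin{equation}\label{eq:close}
\begin{gathered}
n=1-\gamma+O(\varepsilon),\qquad lp=\gamma p_0+O(\varepsilon),\\
\Omega=O(\varepsilon^2),\qquad GU=\gamma\sigma^2(1+O(\varepsilon)).
\end{gathered}
\end{equation}
Since $lp=1+dp$ and $\gamma p_0=1+dp_0$, we have $d(p-p_0)=O(\varepsilon)$. The bound on $\Omega$ gives $p^2(n-m)^2(1-c)=O(\varepsilon^2)$. Moreover,
\[
p(n-m)=lp-(1-n)p=(1-n)\big(p_0-p+O(\varepsilon)\big).
\]
Together these estimates yield $(p-p_0)^2(d^2+1-c)=O(\varepsilon^2)$.

By \eqref{eq:scheme}, $\xd-x_0=e+(1-d)p_0\,g$. Hence
\[
\xd-x_0-\frac{p_0}pu_q=\frac{p-p_0}p\,e .
\]
Also,
\[
\frac{\|e\|^2}{p^2\|g\|^2}=(c-1+d)^2+c(1-c)\le d^2+1-c .
\]
Thus $\xd-x_0$ differs from $(p_0/p)u_q$ by a vector of norm $O(\varepsilon\|g\|)$.

The squared norm of $(p_0/p)u_q$ is $NGcp_0^2$. By \eqref{eq:U} and \eqref{eq:close},
\[
\sigma^2=(1+O(\varepsilon))\,Gc\beta p_0^2,\qquad 1-\gamma=(1+O(\varepsilon))\,c(1-\beta).
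\]
Therefore
\[
V=\sigma^2+(1-\gamma)Gp_0^2=(1+O(\varepsilon))\,Gcp_0^2 .
\]
Since $\|g\|^2=O(NV)$, the vector $(\xd-x_0)/\sqrt{NV}$ is within $O(\varepsilon)$ of $u_q/\|u_q\|$. By \eqref{eq:good}, $(\xd-x_0)/\sqrt V$ is then within $O(\ln N)$ of $\mathcal G$. Finally, $\lambda^2/N\le G\le\lambda^2$ implies $N^{-2}\le V/\overline V\le N^2$. Lemma \ref{lem:criterion} proves (b). \qed

\begin{thebibliography}{99}

\bibitem{T96} Tibshirani R 1996 Regression shrinkage and selection via the lasso \emph{J. R. Stat. Soc.} B \textbf{58} 267

\bibitem{ZZ} Zhang C-H and Zhang S S 2014 Confidence intervals for low dimensional parameters in high dimensional linear models \emph{J. R. Stat. Soc.} B \textbf{76} 217

\bibitem{GBRD} van de Geer S, B\"uhlmann P, Ritov Y and Dezeure R 2014 On asymptotically optimal confidence regions and tests for high-dimensional models \emph{Ann. Stat.} \textbf{42} 1166

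\bibitem{JM} Javanmard A and Montanari A 2014 Confidence intervals and hypothesis testing for high-dimensional regression \emph{J. Mach. Learn. Res.} \textbf{15} 2869

\bibitem{TK} Takahashi T and Kabashima Y 2018 A statistical mechanics approach to de-biasing and uncertainty estimation in LASSO for random measurements, arXiv:1803.09927

\bibitem{LS} Li Y and Sur P 2023 Spectrum-aware debiasing: a modern inference framework with applications to principal components regression, arXiv:2309.07810

\bibitem{LLS} Luo K, Li Y and Sur P 2024 ROTI-GCV: generalized cross-validation for right-rotationally invariant data, arXiv:2406.11666

\bibitem{D} Dicker L H 2014 Variance estimation in high-dimensional linear models \emph{Biometrika} \textbf{101} 269

\bibitem{JBC} Janson L, Barber R F and Cand\`es E 2017 EigenPrism: inference for high dimensional signal-to-noise ratios \emph{J. R. Stat. Soc.} B \textbf{79} 1037

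\bibitem{MM} Miolane L and Montanari A 2018 The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning, arXiv:1811.01212

\bibitem{FSWW} Fan Z, Shen Y, Wang H and Wu Y 2026 Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity, arXiv:2608.16771

\bibitem{JC} Jin J and Cai T T 2007 Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons \emph{J. Am. Stat. Assoc.} \textbf{102} 495

\bibitem{CJ} Cai T T and Jin J 2010 Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing \emph{Ann. Stat.} \textbf{38} 100

\bibitem{CCNT} Comminges L, Collier O, Ndaoud M and Tsybakov A B 2018 Adaptive robust estimation in sparse vector model, arXiv:1802.04230

\bibitem{KG} Kotekal S and Gao C 2024 Optimal estimation of the null distribution in large-scale inference, arXiv:2401.06350

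\bibitem{G} Ghosh M N 1964 Uniform approximation of minimax point estimates \emph{Ann. Math. Stat.} \textbf{35} 1031

\bibitem{CS} Casella G and Strawderman W E 1981 Estimating a bounded normal mean \emph{Ann. Stat.} \textbf{9} 870

\bibitem{MB} Madiman M and Barron A 2007 Generalized entropy power inequalities and monotonicity properties of information \emph{IEEE Trans. Inf. Theory} \textbf{53} 2317

\bibitem{Z} Zhou Q 2014 Monte Carlo simulation for Lasso-type problems by estimator augmentation \emph{J. Am. Stat. Assoc.} \textbf{109} 1495

\bibitem{AW} Aza\"is J-M and Wschebor M 2009 \emph{Level Sets and Extrema of Random Processes and Fields} (Hoboken, NJ: Wiley)

\bibitem{T13} Tibshirani R J 2013 The lasso problem and uniqueness \emph{Electron. J. Stat.} \textbf{7} 1456

\end{thebibliography}

\end{document}
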